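# A Bootstrap Mean Exceeds the Sample Mean with Probability at Least One Quarter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the mean of a bootstrap resample of any non-constant real data strictly exceeds the sample mean with probability at least $1/4$, and that this constant is optimal. For every sample size $n\ge 250$, we also find the exact minimum of this probability and the data attaining it. The inequalities give sharp guarantees for bootstrap ensembles and for model selection by resampling, with no assumption on the loss function.

## 1 Motivation

This paper determines how unlikely it can be for the mean of a bootstrap resample [5] to be larger than the mean of the original data. When there are many observations and none dominates, the central limit theorem puts this probability near $\frac12$. Skewness and ties can both lower it, and neither needs to disappear as the sample grows. Suppose, for example, that a classifier errs on exactly one of $n$ points. Its error on a resample is larger only if that point is drawn at least twice. This has probability $\frac14$ for $n=2$, $\frac7{27}$ for $n=3$, and close to $1-\frac2e\approx 0.264$ for large $n$. The question is whether other data can be worse.

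The question arises whenever a learner is run on resampled data, as in bagging [2], online bagging [14] and bootstrap exploration [4, 12, 13]. In exploration, it asks how often a member of the ensemble is more optimistic than the point estimate. In model selection, it asks how large a share of the resamples a hypothesis must win before we can conclude that it is strictly best on the full sample. The data here are losses, rewards or differences of losses. These may be sparse or heavy-tailed, so a useful bound has to be uniform over all data sets.

If the data take only two values, the resampled sum is an affine function of a binomial variable. The answer then follows from the inequality of Greenberg and Mohri [6], which is used in the symmetrization step of relative deviation bounds. Rigollet and Tong [16] proved an earlier case of that inequality, and refinements appear in [3, 15]. The regret bound for bootstrap exploration in [12] is likewise proved for binary rewards. These binomial results do not cover even the comparison of two classifiers, since a difference of zero-one losses takes three values.

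For general data, we know only of weaker bounds. The resampled sum has kurtosis at most $4$, so the optimal fourth-moment inequality [8, 18] gives $(2\sqrt3-3)/4\approx0.116$. The Berry–Esseen bounds of [11] give less than $0.2$ when one observation dominates. The corresponding problem for the Bayesian bootstrap [17] does have a sharp answer: its weights are uniform on a simplex, and Grünbaum's inequality [7] gives the constant $1/e$. That argument depends on convexity and does not apply to the integer weights of the ordinary bootstrap, for which the best constant appears not to have been determined.

Section 2 states our results. Section 3 proves them and derives their consequences for learning.

## 2 Main result

We use the ordinary nonparametric bootstrap.

**Definition 1.** Let $x\in\mathbb R^n$, and let $I_1,\dots,I_n$ be independent and uniform on $\{1,\dots,n\}$. The *sample mean* and the *bootstrap mean* of $x$ are
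$$\bar x=\frac1n\sum_{i=1}^n x_i,\qquad \bar x^*=\frac1n\sum_{t=1}^n x_{I_t}.$$

The data $x$ are fixed, and probabilities refer to the resampling.

**Theorem 1.** *For every $n\ge2$ and every $x\in\mathbb R^n$ whose entries are not all equal,*
$$\mathbb P[\bar x^*>\bar x]\ \ge\ \frac14 .$$

Equality holds for $n=2$, so the constant cannot be improved. Replacing $x$ by $-x$ gives the same bound for $\mathbb P[\bar x^*<\bar x]$. In words, at least a quarter of all resamples overestimate the sample mean, and at least a quarter underestimate it. Equivalently, a sum of $n$ independent copies of a non-constant variable exceeds its expectation with probability at least $\frac14$ whenever the variable takes finitely many values, with probabilities that are multiples of $1/n$.

For large samples we can identify the worst case exactly. Let
$$q_n=1-\Big(1-\frac1n\Big)^{n}-\Big(1-\frac1n\Big)^{n-1}$$
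be the probability that a given observation is drawn at least twice.

**Theorem 2.** *For every $n\ge250$ and every $x\in\mathbb R^n$ whose entries are not all equal,*
$$\mathbb P[\bar x^*>\bar x]\ \ge\ q_n .$$
*Equality holds if and only if $n-1$ of the entries are equal and the remaining entry is larger.*

For $n<250$, Theorem 1 and this example place the minimum between $\frac14$ and $q_n<0.2643$. Corollary 3 gives the optimal constant for the Poisson weights of online bagging. Corollary 4 gives the consequences for empirical risk minimization.

## 3 Proof

We use induction on $n$. Small samples are handled by counting. For larger samples, we use a normal approximation unless the most extreme observation carries a large part of the variance. In that case we condition on how often it is drawn. When it is drawn exactly once, the other draws form a bootstrap resample of the other $n-1$ observations, and the induction hypothesis applies. Conditioning on the largest coefficient and splitting cases by its size are familiar from work on Rademacher sums [1, 9].

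We rely on the following known results.

**(A)** (Greenberg and Mohri [6].) If $X$ is binomial with parameters $n$ and $p>1/n$, then $\mathbb P[X\ge np]>\frac14$.

**(B)** (Konheim and Weiss [10].) A sequence in $\{1,\dots,a\}^a$ is a *parking function* if, for every $k\le a$, at least $k$ of its entries are at most $k$. There are $(a+1)^{a-1}$ such sequences.

**(C)** (Cantelli's inequality.) If $T$ has mean zero and variance $\sigma^2$, then $\mathbb P[T\ge a]\le \sigma^2/(\sigma^2+a^2)$ for all $a>0$.

**(D)** (Korolev and Shevtsova [11].) Let $Y_1,\dots,Y_n$ be i.i.d. with mean zero, variance one and $\beta=\mathbb E|Y_1|^3<\infty$. With $\Phi$ the standard normal distribution function,
$$\sup_u\Big|\mathbb P\Big[\frac{Y_1+\dots+Y_n}{\sqrt n}\le u\Big]-\Phi(u)\Big|\le\frac{\min\{0.33477(\beta+0.429),\ 0.3041(\beta+1)\}}{\sqrt n}.$$

Throughout, we write $S=n(\bar x^*-\bar x)$. We first treat two cases that need no induction.

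**Lemma 1.** *If $x$ takes exactly two distinct values, then $\mathbb P[S>0]\ge\frac14$.*

*Proof.* Suppose the larger value occurs $k$ times, where $1\le k\le n-1$. Let $X_p$ be binomial with parameters $n$ and $p$. Then $\mathbb P[S>0]=\mathbb P[X_{k/n}\ge k+1]$. For $p\in(\frac kn,\frac{k+1}n)$, (A) gives
$$\mathbb P[X_p\ge k+1]=\mathbb P[X_p\ge np]>\tfrac14 .$$
The left side is continuous in $p$, and the claim follows as $p$ decreases to $k/n$. ∎

**Lemma 2.** *If $3\le n\le7$ and $x$ takes at least three distinct values, then $\mathbb P[S>0]>\frac14$.*

*Proof.* Order the data so that $x_1\ge\dots\ge x_n$, and let $M_k=|\{t:I_t\le k\}|$. Since $M_n=n$, summation by parts gives
$$S=\sum_{k=1}^{n-1}(x_k-x_{k+1})(M_k-k).$$
Choose $k<l$ with $x_k>x_{k+1}$ and $x_l>x_{l+1}$. If $(I_1,\dots,I_n)$ is a parking function, every term of the sum is non-negative. Then $S>0$ unless both $M_k=k$ and $M_l=l$.

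Put $a=k$, $b=l-k$ and $c=n-l$. A parking function with $M_k=k$ and $M_l=l$ splits into three subsequences, with values in $\{1,\dots,k\}$, $\{k+1,\dots,l\}$ and $\{l+1,\dots,n\}$. After a shift of values, these are parking functions of lengths $a$, $b$ and $c$. By (B), the number of such sequences is
$$n!\,u_au_bu_c,\qquad\text{where } u_j=\frac{(j+1)^{j-1}}{j!}.$$
The numbers $u_1,\dots,u_5$ are $1,\frac32,\frac83,\frac{125}{24},\frac{54}5$. Their successive ratios increase, so $u_iu_j\le u_1u_{i+j-1}=u_{i+j-1}$ whenever $i+j-1\le5$. Applying this twice gives
$$n!\,u_au_bu_c\le n!\,u_{n-2}=n(n-1)^{n-2}.$$
Using (B) again, we obtain
$$\mathbb P[S>0]\ge\frac{(n+1)^{n-1}-n(n-1)^{n-2}}{n^n}.$$
For $n=3,\dots,7$, the right side equals
$$\frac{10}{27},\qquad\frac{89}{256},\qquad\frac{976}{3125},\qquad\frac{13057}{46656},\qquad\frac{207712}{823543},$$
and each of these exceeds $\frac14$. ∎

For the remaining cases, call $x$ *normalized* if
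$$\sum_{i=1}^n x_i=0\qquad\text{and}\qquad x_1=1=\max_i|x_i|.$$
Any non-constant vector can be normalized by subtracting its mean, dividing by an entry of largest absolute value, and reordering. The divisor may be negative, which exchanges the events $S>0$ and $S<0$. We therefore bound the probabilities of both events. For normalized data, $S=\sum_t x_{I_t}$ has mean zero and variance
$$V=\sum_{i=1}^n x_i^2>1.$$

Let $N=|\{t:I_t=1\}|$ and $b_j=\mathbb P[N=j]$, so that $q_n=1-b_0-b_1$. We have $b_1=(1-\frac1n)^{n-1}$ and $b_{j+1}/b_j=\frac{n-j}{(j+1)(n-1)}$. Since $\frac{n-2}{n-1}\le\frac{n-1}n$, it follows that
$$b_0=\frac{n-1}n\,b_1,\qquad b_2=\frac{b_1}2,\qquad b_j\le\frac{b_0}{j!}\quad(j\ge3).\tag{1}$$
Expanding the logarithm gives
$$1+\log b_1=\sum_{k\ge1}\frac1{k(k+1)n^k},\qquad\text{and hence}\qquad b_1\ge\frac1e\Big(1+\frac1{2n}\Big).\tag{2}$$

The next lemma is the inductive step.

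**Lemma 3.** *Let $n\ge3$, and suppose that Theorem 1 holds for samples of size $n-1$. Let $x$ be normalized, with $x_2,\dots,x_n$ not all equal. Define*
$$s=\frac{(n-2)\big((n-1)V-n\big)}{n^2},\qquad \rho(s)=\sum_{j\ge3}\frac1{j!}\cdot\frac{s}{s+(j-1)^2}.$$
*Then $0<s\le V-1$, and*
$$\mathbb P[S<0]\ \ge\ b_1\Big(\frac1V+\frac14\Big),\tag{3}$$
$$\mathbb P[S>0]\ \ge\ q_n+b_1\Big(\frac14-\frac{s}{2(1+s)}\Big)-b_0\,\rho(s).\tag{4}$$

*Proof.* Set $z_i=\big((n-1)x_i+1\big)/n$. Then $z_1=1$, and $z_2,\dots,z_n$ have sum zero and are not all equal. Since $\sum_{i=1}^n z_i^2=\big((n-1)^2V+n\big)/n^2$, a uniform draw from $z_2,\dots,z_n$ has variance
$$v=\frac{(n-1)V-n}{n^2}>0.$$
Thus $s=(n-2)v$ and $1+nv=\frac{n-1}nV$. In particular, $0<s\le nv\le V-1$.

Let $T_k$ be the sum of $k$ independent uniform draws from $z_2,\dots,z_n$. We have
$$\frac{n-1}n\,S=\sum_{t=1}^n z_{I_t}-1 .$$
Conditionally on $N=j$, this variable is distributed as $j-1+T_{n-j}$. Moreover, $T_{n-1}$ is the sum of a bootstrap resample of $z_2,\dots,z_n$. Applying the hypothesis to this vector and to its negative gives
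$$\mathbb P[T_{n-1}>0]\ge\tfrac14,\qquad \mathbb P[T_{n-1}<0]\ge\tfrac14 .$$

For the lower tail, we keep only the terms $j=0$ and $j=1$. By (C) and (1),
$$\mathbb P[S<0]\ge b_0\,\mathbb P[T_n<1]+b_1\,\mathbb P[T_{n-1}<0]\ge\frac{b_0}{1+nv}+\frac{b_1}4=b_1\Big(\frac1V+\frac14\Big).$$

For the upper tail, we keep the terms $j\ge1$. When $j\ge2$, the variance of $T_{n-j}$ is at most $s$, so (C) gives
$$\mathbb P[T_{n-j}\le-(j-1)]\le\frac s{s+(j-1)^2}.$$
Therefore
$$\mathbb P[S>0]\ge\frac{b_1}4+\sum_{j=2}^n b_j\Big(1-\frac s{s+(j-1)^2}\Big).$$
Since $\sum_{j\ge2}b_j=q_n$, inequality (4) now follows from (1). ∎

The function $\rho$ is increasing. Since $\sum_{j\ge5}1/j!<0.01$, it satisfies
$$\rho(s)\le\frac s{6(s+4)}+\frac s{24(s+9)}+\frac{0.01\,s}{s+16}.$$
In particular,
$$\rho(1)<0.0381,\qquad\rho(0.77)<0.031.\tag{5}$$

We will use Lemma 3 when $V$ is at most the threshold
$$W_8=W_9=2.55,\qquad W_n=\frac{2n}{n-2}\quad(n\ge10).$$

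**Corollary 1.** *Under the assumptions of Lemma 3, if $n\ge8$ and $V\le W_n$, then $\mathbb P[S<0]$ and $\mathbb P[S>0]$ both exceed $\frac14$.*

*Proof.* We start with the lower tail. For $n\in\{8,9\}$ we have $b_1\ge(8/9)^8>0.3897$, so (3) gives
$$\mathbb P[S<0]>0.3897\times0.642>\tfrac14 .$$
For $n\ge10$ we have $\frac1V\ge\frac12-\frac1n$. By (2) and (3),
$$\mathbb P[S<0]\ge\frac1e\Big(1+\frac1{2n}\Big)\Big(\frac34-\frac1n\Big)=\frac1e\Big(\frac34-\frac5{8n}-\frac1{2n^2}\Big)\ge\frac{0.6825}e>\frac14 .$$

For the upper tail, note that $V\le\frac{2n}{n-2}$ in all cases, and that this is equivalent to $s\le1$. The middle term of (4) is then non-negative. By (1) and (5),
$$\mathbb P[S>0]\ge1-b_1-1.0381\,b_0\ge1-2.0381\,b_1\Big(1-\frac{0.509}n\Big).$$
For $n\ge8$, the series in (2) is at most $\frac1{2n}+\frac1{6n(n-1)}\le\frac1{2n}+\frac{0.191}{n^2}$. We also have $\log(1-\frac{0.509}n)\le-\frac{0.509}n-\frac{0.129}{n^2}$. Adding the two estimates gives
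$$1+\log\Big[b_1\Big(1-\frac{0.509}n\Big)\Big]\le-\frac{0.009}n+\frac{0.062}{n^2}<0 .$$
Hence $\mathbb P[S>0]>1-2.0381/e>0.2502$. ∎

We now turn to larger values of $V$. For $V\ge1$, define
$$\lambda(V)=\frac{\lfloor V\rfloor+(V-\lfloor V\rfloor)^{3/2}}{V^{3/2}}.$$

**Lemma 4.** *The function $\lambda$ is non-increasing. For normalized $x$, both $\mathbb P[S<0]$ and $\mathbb P[S>0]$ are at least*
$$\frac12-\min\Big\{0.33477\Big(\lambda(V)+\frac{0.429}{\sqrt n}\Big),\ 0.3041\Big(\lambda(V)+\frac1{\sqrt n}\Big)\Big\}.$$

*Proof.* The function $\lambda$ is continuous. At $V=k+r$, with $k\ge1$ an integer and $0<r<1$, its derivative is $\frac32k(\sqrt r-1)V^{-5/2}<0$. This proves the first claim.

The vector $(x_1^2,\dots,x_n^2)$ lies in the polytope $\{y\in[0,1]^n:\sum_i y_i=V\}$. The convex function $\sum_i y_i^{3/2}$ attains its maximum over this polytope at a vertex, and a vertex has at most one coordinate outside $\{0,1\}$. Thus $\sum_i|x_i|^3\le\lambda(V)V^{3/2}$.

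The variables $Y_t=x_{I_t}\sqrt{n/V}$ have mean zero, variance one and third absolute moment
$$\beta=\sqrt n\,V^{-3/2}\sum_i|x_i|^3\le\sqrt n\,\lambda(V).$$
Applying (D) at $u=0$ bounds $\mathbb P[S>0]$. Letting $u$ increase to $0$ bounds $\mathbb P[S<0]$. ∎

**Corollary 2.** *If $n\ge8$, $x$ is normalized and $V\ge W_n$, then $\mathbb P[S<0]$ and $\mathbb P[S>0]$ both exceed $\frac14$.*

*Proof.* Since $0.33477\times0.745<\frac14$, by Lemma 4 it is enough to show that
$$\lambda(W_n)+\frac{0.429}{\sqrt n}\le0.745.\tag{6}$$
For $n\in\{8,9\}$, this follows from $\lambda(2.55)<0.592$ and $0.429/\sqrt8<0.152$.

For $n\ge10$, put $y=\sqrt{2/n}$, so that $y^2\le\frac15$ and $y<0.45$. Then $W_n=2/(1-y^2)$ lies in $(2,3)$, and
$$\lambda(W_n)=\frac{(1-y^2)^{3/2}}{\sqrt2}+y^3 .$$
The inequality $(1-w)^{3/2}\le1-1.42\,w$ holds at $w=0$ and at $w=\frac15$, and hence between these points by convexity. Since $1.42>\sqrt2$ and $0.429/\sqrt2<0.304$, the left side of (6) is at most
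$$0.7072+g(y),\qquad\text{where } g(y)=0.304\,y-y^2(1-y).$$
If $y\le\frac13$, then $g(y)\le0.304\,y-\frac23y^2\le\frac38(0.304)^2<0.035$. If $\frac13\le y<0.45$, then $y(1-y)\ge\frac29$, so $g(y)\le0.45\,(0.304-\frac29)<0.037$. In both cases (6) holds. ∎

Together, these results cover every data set.

*Proof of Theorem 1.* We use induction on $n$. Data with two distinct values, and hence the case $n=2$, are covered by Lemma 1. Suppose that $x$ takes at least three distinct values. If $n\le7$, Lemma 2 applies.

If $n\ge8$, normalize $x$. The entries $x_2,\dots,x_n$ still take at least two distinct values, so by the induction hypothesis the assumptions of Lemma 3 hold. Corollary 1 applies if $V\le W_n$, and Corollary 2 applies otherwise. In either case both tails of $S$ have probability greater than $\frac14$. The bound therefore holds for the original data, whichever sign was used in the normalization. ∎

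*Proof of Theorem 2.* We have $1-q_n=2b_1(1-\frac1{2n})$. By (2),
$$1+\log\frac{1-q_n}2=\sum_{k\ge1}\frac1{kn^k}\Big(\frac1{k+1}-\frac1{2^k}\Big)>0,$$
so $q_n<1-\frac2e<0.2643$.

Normalize $x$. If $x_2=\dots=x_n$, then $S$ is a positive multiple of $N-1$. In this case $\mathbb P[S>0]=q_n$ and $\mathbb P[S<0]=b_0>0.36$. These are the values of $\mathbb P[\bar x^*>\bar x]$ when the single exceptional entry of the original data is, respectively, larger or smaller than the others.

It remains to show that both tails exceed $q_n$ when $x_2,\dots,x_n$ are not all equal. Lemma 3 is available by Theorem 1. If $V\le1.77$, then (3) gives
$$\mathbb P[S<0]\ge\frac1e\Big(\frac1{1.77}+\frac14\Big)>0.29>q_n .$$
Also $s\le0.77$, so $\frac14-\frac s{2(1+s)}>0.032$. By (4) and (5),
$$\mathbb P[S>0]>q_n+0.032\,b_1-0.031\,b_0>q_n .$$
If $V>1.77$, then $\lambda(V)\le\lambda(1.77)<0.7116$. Since $1/\sqrt n<0.0633$ for $n\ge250$, Lemma 4 shows that both tails have probability at least
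$$\tfrac12-0.3041\times0.7749>0.2643>q_n .\qquad∎$$

Online bagging [14] gives each observation an independent Poisson weight. Theorem 2 yields the optimal constant for this scheme as well.

**Corollary 3.** *Let $N_1,\dots,N_k$ be independent Poisson variables with mean one. For every non-zero $a\in\mathbb R^k$,*
$$\mathbb P\Big[\sum_{i=1}^k a_iN_i>\sum_{i=1}^k a_i\Big]\ \ge\ 1-\frac2e ,$$
*and equality holds for $a=(1,0,\dots,0)$.*

*Proof.* For $n>\max\{k,250\}$, extend $a$ by zeros to a vector in $\mathbb R^n$. This vector is not constant. If $N_i^{(n)}$ is the number of times index $i$ is drawn, Theorem 2 gives
$$\mathbb P\Big[\sum_{i\le k}a_iN_i^{(n)}>\sum_{i\le k}a_i\Big]\ge q_n.$$
As $n\to\infty$, the probability mass function of $(N_1^{(n)},\dots,N_k^{(n)})$ converges pointwise to that of $(N_1,\dots,N_k)$. By Scheffé's lemma the convergence holds in total variation, and $q_n\to1-\frac2e$. The equality case is $\mathbb P[N_1\ge2]=1-\frac2e$. ∎

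Finally, let $H$ be any hypothesis set. Let $\ell(h)\in\mathbb R^n$ be the vector of losses of $h$ on a sample of size $n\ge2$. Write $L(h)$ for its sample mean and $L^*(h)$ for its bootstrap mean, with the same resample used for every $h$.

**Corollary 4.** *The following statements hold for every real-valued loss.*

*(i) Suppose that $L$ has a minimizer whose loss vector is not constant. If $L_1^*,\dots,L_B^*$ come from $B$ independent resamples, then*
$$\mathbb P\Big[\min_{1\le j\le B}\ \inf_{h\in H}L_j^*(h)<\min_{h\in H}L(h)\Big]\ \ge\ 1-\Big(\frac34\Big)^B .$$

*(ii) If $h$ minimizes $L^*$ with probability greater than $\frac34$, then $L(h)<L(g)$ for every $g\in H$ with $\ell(g)\ne\ell(h)$.*

*The constant $\frac34$ cannot be lowered in either statement.*

*Proof.* For (i), let $\hat h$ be such a minimizer and apply Theorem 1 to $-\ell(\hat h)$. The events $L_j^*(\hat h)<L(\hat h)$ are independent, and each has probability at least $\frac14$.

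For (ii), suppose that $\ell(g)\ne\ell(h)$ and $L(g)\le L(h)$. Then $x=\ell(h)-\ell(g)$ is non-zero and $\bar x\ge0$. If $x$ is constant, it is positive, and $h$ never minimizes $L^*$. Otherwise, Theorem 1 shows that $L^*(h)-L^*(g)=\bar x^*>\bar x\ge0$ with probability at least $\frac14$. Both cases contradict the assumption on $h$.

For optimality, take $n=2$. A single hypothesis with losses $(0,1)$ gives equality in (i). Two hypotheses with losses $(0,1)$ and $(1,0)$ are tied on the sample, and each minimizes $L^*$ with probability exactly $\frac34$. ∎

## 4 Conclusion

We have shown that $\frac14$ is the best universal lower bound on the probability that a bootstrap mean exceeds the sample mean, and that $1-\frac2e$ is the best bound for Poisson weights. For these constants, real-valued losses are no worse than binary ones. We expect the exact formula of Theorem 2 to hold for all $n\ge2$, but have proved it only for $n\ge250$.
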